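# WHEN DOES THE JITTER DISTRIBUTION DETERMINE THE DELAY? POISSON AND PERIODIC PROBES ON A FIFO LINK WITH COMPOUND POISSON TRAFFIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspirot, Belzarena, Perera and Bazzano predict the delay on a link by learning it as a function $\Phi$ of the distribution of the output gaps of periodic probes. We ask whether $\Phi$ exists, for one stable FIFO link with infinite buffer, compound Poisson cross traffic and infinitely long probe bursts. For periodic probes it does not. For every probe size and period compatible with stability, a single gap distribution occurs at all loads close enough to one, with unbounded mean delay. For probes of zero size there are also counterexamples near load $0.15$ whose packet sizes have a density. Both constructions use unbounded packet sizes with exponential tails. For Poisson probes of any positive size, the one-dimensional law of the jitter (output gap minus input gap) determines the capacity and the whole cross traffic, and $\Phi$ is uniformly continuous on natural compact classes.

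**Keywords.** Active measurements, jitter, identifiability, functional regression, Wiener–Hopf factorization.

## 1. Introduction and Motivation

The gaps between probe packets can be measured without synchronized clocks. This makes them attractive for predicting quality of service. In [2] a burst of equally spaced probes is summarized by the empirical distribution function $X$ of its output gaps. A performance metric $Y$, such as the mean delay of a video stream, is then fitted by the regression
$$Y=\Phi(X)+\varepsilon ,$$
with the kernel estimator of [9].

This summary discards both the level of the delays and the order of the gaps. If two cross traffics give the same gap distribution and different delays, more training cannot separate them. So we ask whether the gap distribution determines the delay.

For a stable FIFO link with infinite buffer and compound Poisson cross traffic, the answer depends on how the probes are spaced.

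1. With exponential spacings and probes of positive size, the law of the jitter determines the capacity, the arrival rate and the packet size law (Theorem 1).
2. With constant spacings, one law of the jitter is shared by a continuum of loads with unbounded mean delays (Theorem 2). Selecting the best of finitely many time scales, as in [2], does not repair this (Corollary 2).
3. For probes of zero size, the failure also occurs at light load and with packet sizes that have a density (Theorem 3).

The counterexamples need unbounded packet (or batch) sizes. With bounded sizes, but no common bound, what remains is a loss of uniform continuity (Corollary 3).

Section 2 reviews related works and section 3 sets up the model. Section 4 contains the main results, section 5 the example at light load, and section 6 the conclusions.

## 2. Related works

Four lines of work are close to our problem.

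1. *Inference from observed delays.* Machiraju et al. [17] give inversion formulas for the cross traffic of one hop from the joint behavior of consecutive probe delays; see [3] for the general program. The input of an M/G/1 queue has been estimated from its workload sampled periodically [11] or at Poisson times [19], [20]. Jacobovic and Kobzantsev [13] recently obtained a nearly parametric rate from periodic samples. They keep only the increments that start from a workload too large for the server to idle.
2. *The direct problem for gaps and jitter.* Liu et al. [16] write the output gap as cross traffic plus an idle time term. Jitter is computed or approximated in [8] and [18]. In particular, the gap of a periodic stream is known to approach, in heavy traffic, the work arriving in one period [18].
3. *Poisson against periodic probing.* Tariq et al. [21] compare the two schemes experimentally. Baccelli et al. [4] show that the absence of sampling bias gives Poisson probes no general advantage.
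4. *Uniqueness through complex analysis.* Kwaśnicki [15] recovers a random walk from its laws on the positive half-line. Ivanovs [12, Lemma 4] recovers two independent nonnegative variables from their difference, under conditions that include zero-free transforms.

The methods in (1) need the level of the workload, which $X$ does not contain. Theorem 2 shows that the heavy traffic limit in (2) can be attained exactly by stable queues. The advantage of Poisson probes found here concerns identifiability, which is not the subject of (3). The idea in (4) is the starting point of Theorem 1, but for probes of positive size the two terms of the jitter no longer lie on opposite half-lines. Lemma 4 deals with this. To our knowledge, identifiability from the marginal law of the jitter had not been settled for either scheme.

## 3. Problem formulation and solution proposed

We measure work in transmission time. A probe of known size $K$ on a link of capacity $C$ brings work $k=K/C$. Cross packets with work in $dx$ arrive as a Poisson process of rate $\nu(dx)$, where $\nu$ is a finite measure on $(0,\infty)$. We call the unknown pair $(k,\nu)$ a *link*.

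The spacings $T$ between probes are independent of each other and of the cross traffic. They are either equal to $t$ (*periodic probes*) or exponential with mean $t$ (*Poisson probes*). The load
$$\rho=\frac kt+\int x\,\nu(dx)$$
is assumed to be less than one.

Let $D_n$ be the waiting time of probe $n$, and $A_s$ the cross work that arrives within time $s$ after probe $0$. Put
$$L=\sup_{0\le s\le T}(s-A_s),\qquad S=A_T-T+L .$$
The pair $(L,S)$ is independent of $D_0$, and
$$D_1=S+(D_0+k-L)^+ . \tag{1}$$
This chain has a unique stationary law [1]. We take it stationary, hence ergodic, and write $D=D_0$. The *jitter* is the output gap minus the input gap:
$$J=D_1-D_0=k+A_T-T+I,\qquad I=(L-D_0-k)^+ , \tag{2}$$
where $I$ is the idle time between the two probes. As $J$ is an integrable difference of two equally distributed variables, $EJ=0$. Therefore
$$EI=t(1-\rho). \tag{3}$$

The regressor $X$ is the distribution function of $J$, with the $L^1$ distance used in [2]. By the ergodic theorem, $X$ is the almost sure $L^1$ limit of the empirical distribution function of a long burst. For periodic probes it is the gap distribution shifted by $t$. For Poisson probes the receiver must know the input gaps, which the sender can write in the packets.

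The response is $Y=ED$. At fixed capacity, the mean waiting time of a fixed finite video stream sent after the burst differs from $Y$ by a bounded amount.

For Poisson probes we will solve a boundary value problem for the transform of $J$. For periodic probes we will modify $\nu$ so that it exactly cancels the effect of $I$ in (2).

## 4. Theoretical results

### 4.1. Previous results

We use the following classical facts, together with the Schauder–Tychonoff fixed point theorem.

**(a) Pollaczek–Khinchine formula** [1]. Suppose jobs larger than $x$ arrive at an M/G/1 queue at rate $N(x)$, and $\rho=\int N<1$. The stationary workload, which is also the workload seen by Poisson arrivals, has law $(1-\rho)(\delta_0+\sum_{n\ge1}N^{*n}(x)\,dx)$. Its mean is $\int xN(x)\,dx/(1-\rho)$.

**(b) Splitting at the infimum** [5, Chapters VI and VII]. Let $T$ be exponential with rate $q$. Put $\varphi(\alpha)=\alpha-\int(1-e^{-\alpha x})\nu(dx)$, and let $\psi>0$ solve $\varphi(\psi)=q$. Then $L$ and $S$ are independent, $L$ is exponential with rate $\psi$, and
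$$Ee^{-\alpha S}=\frac{q(\alpha-\psi)}{\psi(\varphi(\alpha)-q)} .$$

**(c) Factorization** [14]. Let $f$ be a function on a vertical line such that $f-1$ is the Fourier transform of an integrable function. If $f$ has no zeros and has winding number zero, then $f=f_+f_-$. Here $f_+^{\pm1}$ are bounded and analytic to the right of the line, $f_-^{\pm1}$ are bounded and analytic to its left, and all are continuous up to the line.

**(d) Paley–Wiener theorem** [10, Chapter 2]. Let $g\in L^1(0,\infty)$ have Laplace transform $\hat g$. If $1+\hat g$ has no zero in $\operatorname{Re}\alpha\ge0$, then $\delta_0+g\,dx$ has a convolution inverse $\delta_0+r\,dx$ with $r\in L^1(0,\infty)$.

### 4.2. Mean delay and continuity

For Poisson probes, (a) gives
$$Y=\frac{\int x^2\nu(dx)+k^2/t}{2(1-\rho)} . \tag{4}$$
For periodic probes, $D$ is distributed as $\sup_{s\ge0}(A_s+k\lfloor s/t\rfloor-s)$. Replacing $\lfloor s/t\rfloor$ by $s/t$ and applying (a) gives
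$$\frac{\int x^2\nu(dx)}{2(1-\rho)}-k\le Y\le\frac{\int x^2\nu(dx)}{2(1-\rho)} . \tag{5}$$

**Lemma 1.** *Let $k_n\to k$ and $\nu_n\to\nu$ weakly, with $\int x^3\nu_n(dx)$ bounded and loads bounded away from one. For either probing scheme and each $j\ge1$, the law of $D_j-D_0$ converges to that of the link $(k,\nu)$, weakly and in the $L^1$ distance.*

*Proof.* Given $T$ and the arrival times, $(L,S)$ is a continuous function of the packet sizes. Hence its law converges. The laws of $D$ are tight by (4) or (5). Every limit point is stationary for the limiting recursion (1), so it is the unique stationary law. This proves weak convergence of $(D_0,D_j)$. By (2) the second moments of $D_j-D_0$ are bounded, which gives convergence in $L^1$. □

### 4.3. Poisson probes

Let $q=1/t$ and $p=q/\psi$, and define
$$N(x)=\nu(x,\infty)+q1_{\{x<k\}},\qquad h(x)=\int_{(x,\infty)}e^{-\psi(y-x)}\nu(dy).$$
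The law of $D$ is given by (a) with this $N$. Fubini's theorem gives
$$\varphi(\alpha)-q=(\alpha-\psi)(1-\hat h(\alpha)),\qquad \int_0^\infty h=1-p<1 . \tag{6}$$
By (b), the law of $S$ is $p(\delta_0+\sum_{n\ge1}h^{*n}(x)\,dx)$. Finally, (1) reads
$$J=S+\max(-D,\,k-L), \tag{7}$$
with $S$, $D$ and $L$ independent.

We first recover the capacity.

**Lemma 2.** *Among links with $k>0$, the law of $J$ determines $k$.*

*Proof.* Let $U=\max(-D,k-L)$. It has density $\psi e^{-\psi(k-x)}$ on $(0,k)$ and an atom $(1-\rho)e^{-\psi k}$ at zero. For $x>0$,
$$P(U<-x)=e^{-\psi(x+k)}P(D>x).$$
So $J$ has an atom $p_0=p(1-\rho)e^{-\psi k}\in(0,1)$ at zero and a density $f$ elsewhere. The convolution of a bounded function with an integrable one is continuous. Hence, up to functions continuous for $x>0$,
$$f(x)\equiv p_0h(x)+qe^{-\psi(k-x)}1_{\{x<k\}},\qquad f(-x)\equiv p_0e^{-\psi x}N(x).$$
The downward jumps of these two functions at $x>0$ are
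$$j_+(x)=p_0\nu\{x\}+q1_{\{x=k\}},\qquad j_-(x)=e^{-\psi x}\left(p_0\nu\{x\}+p_0q1_{\{x=k\}}\right).$$
Both are determined by the law of $J$. On the set where $j_+>0$, the function $x^{-1}\log(j_+(x)/j_-(x))$ equals $\psi$ for $x\ne k$. It exceeds $\psi$ at $x=k$, because $p_0<1$. Thus $k$ is its unique maximizer. □

For $\operatorname{Re}\alpha<\psi$, and $\alpha\neq0$ in the last formula, put
$$H(\alpha)=1-\int_0^\infty e^{-(\psi-\alpha)x}N(x)\,dx,\qquad b=\frac{(1-\rho)e^{-\psi k}}{\psi},\qquad \sigma(\alpha)=1-\frac{e^{-\alpha k}H(\alpha)}{b\alpha}.$$
Note that $|H-1|\le\rho<1$.

**Lemma 3.** *For $0<\operatorname{Re}\alpha<\psi$,*
$$Ee^{-\alpha J}=\frac{qb\alpha\,\sigma(\alpha)}{(\varphi(\alpha)-q)H(\alpha)} . \tag{8}$$

*Proof.* By (7), $J=S+k-\min(D+k,L)$. For fixed $z\ge0$,
$$Ee^{\alpha\min(z,L)}=\frac{\psi-\alpha e^{-(\psi-\alpha)z}}{\psi-\alpha},$$
and (a) gives $Ee^{-(\psi-\alpha)D}=(1-\rho)/H(\alpha)$. With (b) we obtain
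$$Ee^{-\alpha J}=\frac{q}{q-\varphi(\alpha)}\left(e^{-\alpha k}-\frac{b\alpha}{H(\alpha)}\right),$$
which is (8). □

The factor $e^{-\alpha k}$ can make $\sigma$ wind around the origin. The next lemma, which is the key step, fixes the direction of the winding for every cross traffic.

**Lemma 4.** *Let $0<\epsilon<\psi$, and suppose $\sigma$ has no zero on the line $\operatorname{Re}\alpha=\epsilon$. Along this line, traversed upwards, $\sigma$ has winding number $-n$ with $n\ge1$.*

*Proof.* Write $\alpha=\epsilon+i\theta$ with $\theta>0$. The function $e^{-(\psi-\epsilon)x}N(x)$ is nonincreasing and tends to zero. It therefore equals $\kappa(x,\infty)$ for a positive measure $\kappa$, and $\int x\,\kappa(dx)<1$. With $e(u)=(e^{iu}-1)/(iu)$,
$$H=\Big(1-\int x\,\kappa(dx)\Big)+\int x\,\big(1-e(\theta x)\big)\,\kappa(dx).$$
For $u>0$, the number
$$1-e(u)=1-\frac{\sin u}{u}-i\,\frac{1-\cos u}{u}$$
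lies in the closed fourth quadrant. Consequently $-\pi/2<\arg H\le0$, and
$$|H|\ge\frac{\operatorname{Re}H-\operatorname{Im}H}{\sqrt2}\ge\frac1{\sqrt2}\int x\,|1-e(\theta x)|\,\kappa(dx).$$
On the other hand, $ue'(u)=e^{iu}-e(u)=e^{iu}\big(1-\overline{e(u)}\big)$ has modulus $|1-e(u)|$. Differentiating under the integral sign, we get
$$\left|\frac{dH}{d\theta}\right|\le\frac{\sqrt2}{\theta}\,|H| . \tag{9}$$

Now write $\sigma=1-ve^{-i\chi}$, with $v>0$ and
$$\chi(\theta)=k\theta+\arctan(\theta/\epsilon)-\arg H\in(k\theta,\ k\theta+\pi).$$
If $\sigma$ is negative at some $\theta>0$, then $\chi$ is a positive multiple of $2\pi$, and so $k\theta>\pi$. By (9),
$$\chi'\ge k-\frac{\sqrt2}{\theta}>\frac{\pi-\sqrt2}{\theta}>0 .$$
At such a point $(\arg\sigma)'=v\chi'/\sigma<0$.

Since $\varphi(\epsilon)<q$, (8) shows that $\sigma(\epsilon)<0$. Take the continuous argument of $\sigma$ that equals $\pi$ at $\theta=0$. For small $\theta>0$ we have $\operatorname{Im}\sigma=v\sin\chi>0$, so the argument is below $\pi$. It cannot return to $\pi$, because at a first return its derivative would be nonnegative. As $\sigma\to1$, the argument tends to a multiple of $2\pi$ that is at most $0$. By conjugate symmetry, the total change along the line is at most $-2\pi$. □

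**Theorem 1.** *Consider two stable links $(k_1,\nu_1)$ and $(k_2,\nu_2)$ with Poisson probes of the same rate, where $k_1$ and $k_2$ are both positive or both zero. If the jitter has the same law on both links, then $k_1=k_2$ and $\nu_1=\nu_2$.*

*Proof.* By Lemma 2, $k_1=k_2$. The analytic function $\sigma_2$ has countably many zeros. Choose $0<\epsilon<\min(\psi_1,\psi_2)$ so that none lies on $\operatorname{Re}\alpha=\epsilon$. Put
$$R=\frac{\varphi_1-q}{\varphi_2-q},\qquad G=\frac{b_1H_2}{b_2H_1},\qquad B(\alpha)=\frac{\alpha-\psi_2}{\alpha+\psi_2-2\epsilon}.$$
On the line, (8) gives $R\sigma_2=G\sigma_1$. Since $k_1=k_2$, we also have $G\sigma_1=G-1+\sigma_2$. Therefore
$$(R-1)\sigma_2=G-1 .$$

On the line, $\sigma_2-1$ and $B^{\pm1}-1$ are Fourier transforms of integrable functions, and $B$ has winding number $-1$. By Lemma 4 and (c), $\sigma_2=B^nf_+f_-$ with $n\ge1$. Hence
$$(R-1)B^nf_+=(G-1)/f_- .$$
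The right side is bounded and analytic for $\operatorname{Re}\alpha<\epsilon$. By (6), the only possible pole of $R$ in $\operatorname{Re}\alpha\ge\epsilon$ is a simple one at $\psi_2$. It is cancelled by $B^n$, because $n\ge1$. So, again by (6), the left side is bounded and analytic for $\operatorname{Re}\alpha>\epsilon$.

The two sides define a bounded entire function, which is constant. The constant is zero, since $R(\alpha)\to1$ as $\alpha\to+\infty$. Thus $\varphi_1=\varphi_2$, and $\nu_1=\nu_2$. □

For $K>0$ the theorem gives $C=K/k$ and the law of the cross traffic. It therefore determines the performance of any prescribed stream sent over the link. Kernel regression also needs $\Phi$ to be continuous. For constants $k_0>0$, $\rho_1<1$ and $M_1<\infty$, let
$$\mathcal C=\Big\{(k,\nu):\ k\ge k_0,\ \ \rho\le\rho_1,\ \ \int(x^{-1/2}+x^3)\,\nu(dx)\le M_1\Big\}. \tag{10}$$

**Corollary 1.** *For Poisson probes there is a function $\Phi$, uniformly continuous in the $L^1$ distance, such that $Y=\Phi(X)$ on $\mathcal C$.*

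*Proof.* The class $\mathcal C$ is compact for weak convergence, and $Y$ is continuous on it by (4). The map $(k,\nu)\mapsto X$ is continuous by Lemma 1 and injective by Theorem 1. It is thus a homeomorphism onto a compact set. □

### 4.4. Periodic probes

Fix $0\le k<t$ and let $a=t-k$. For $0<\gamma\le1$ define
$$w(x)=\frac{e^{-\gamma x}}{(1+x)^2},\qquad m=w(x)\,dx+\sum_{i\ge1}w(ia)\,\delta_{ia},\qquad m_0=\delta_0+m .$$
Let $\mathcal B$ be the Banach space of signed measures on $[0,\infty)$ with finite norm $\|\mu\|=\inf\{M:|\mu|\le Mm_0\}$. For $0\le y\le x$,
$$w(y)w(x-y)\le4w(x)\left[(1+y)^{-2}+(1+x-y)^{-2}\right].$$
Summing or integrating in $y$ gives $m_0*m_0\le Mm_0$, with $M$ independent of $\gamma$. So $\mathcal B$ is a convolution algebra, in which $\exp$ and $\log$ are given by their power series. Such algebras go back to [7], and the convolution logarithm is the decompounding tool of [6]. Below, $M$ denotes a constant that may change from line to line.

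As in [2], a burst with period $t$ can be read at any time scale $jt$. Fix $j\ge1$, and let $I_j$ be the idle time between probes $0$ and $j$. Write
$$P_\nu=\text{law of }A_{jt}=\exp\big(jt(\nu-\nu(0,\infty)\delta_0)\big),$$
$$Q_\nu=\text{law of }ja+D_j-D_0=\text{law of }A_{jt}+I_j .$$
Let $\widetilde D_j$ be the result of $j$ steps of (1) started from zero.

**Lemma 5.** *Let $0\le\nu\le d\,m$ for a constant $d$; stability is not required. Then the law of $S$ is at most $\delta_0+Mw(x)\,dx$, and the laws of $A_{jt}$ and $\widetilde D_j$ are at most $Mm_0$. The constant depends only on $a$, $t$, $d$ and $j$.*

*Proof.* For $u\le jt$, the law of $A_u$ is at most $\exp(jt\nu)\le Mm_0$. If $S>0$, there is an arrival time $t-u$ such that $S+u$ is the work arriving in $[t-u,t]$. Summing over the arrival times, for Borel $F\subset(0,\infty)$ we get
$$P(S\in F)\le\int_0^t\big(\nu*\exp(t\nu)\big)(F+u)\,du\le M\int_F m[x,x+t]\,dx\le M\int_Fw .$$
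Finally, $\widetilde D_{i+1}$ equals either $S$ or $\widetilde D_i+A_t-a$, with $(S,A_t)$ independent of $\widetilde D_i$. The restriction of $m_0*\delta_{-a}$ to $[0,\infty)$ is at most $m_0$, so induction gives the last bound. □

**Lemma 6.** *Fix $\gamma$, $j$ and $d\ge1$. Then $\|Q_\nu-P_\nu\|\to0$ as $\rho\uparrow1$, uniformly over the measures $d^{-1}m\le\nu\le d\,m$ of load $\rho$.*

*Proof.* Let $\beta(y)$ be the supremum of $P(D\le y)$ over these measures, and let $\lambda=d\,m(0,\infty)$. If $D_0\le ia$ and no cross packet arrives during $i+1$ periods, the last period contains idle time $a$. By (3),
$$\beta(ia)\le e^{(i+1)\lambda t}\,t(1-\rho)/a .$$
So $\beta(y)\to0$ for every fixed $y$.

Next we bound the part $\mu$ of the law of $D$ that lies outside $a\mathbb Z$. The law of $A_t$ is the sum of a measure with density at most $M$ and a measure $P'$ carried by $a\mathbb Z$. The mass of $P'$ is at most $z=\exp(-td^{-1}\int w)<1$. Either $D_1=D_0+A_t-a$, or $D_0<a$ and $D_1=S$. Stationarity and Lemma 5 give
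$$\mu\le\mu*P'*\delta_{-a}+M\beta(x+a)1_{\{x\ge0\}}\,dx .$$
After $n$ iterations the term containing $\mu$ has mass at most $z^n$. Hence $\mu$ has a density bounded by
$$M\sum_{n\ge0}z^n\beta\big(x+(n+1)a\big).$$
By dominated convergence this tends to zero uniformly on $(0,ja)$. The atoms of $D$ in $[0,ja)$ lie in $a\mathbb Z$ and have mass at most $\beta(ja)$. So the measure $\Pi=P(ja-D\in\cdot\,,\ D<ja)$ satisfies $\|\Pi\|\to0$.

If $I_j>0$, then $D_0<ja$. Moreover $D_j=\widetilde D_j$ on this event, since the queue started from zero is empty whenever the original queue is. As $(\widetilde D_j,A_{jt})$ is independent of $D_0$,
$$|Q_\nu-P_\nu|\le\Pi*(\text{law of }\widetilde D_j)+\beta(ja)P_\nu .$$
Lemma 5 completes the proof. □

**Theorem 2.** *Consider periodic probes with $0\le k<t$, and fix $j\ge1$ and $0<\gamma\le1$. Let $\nu_*$ be the multiple of $m$ for which the load is exactly one. There is $\rho_0<1$ such that, for every $\rho\in(\rho_0,1)$, some cross traffic $\nu_\rho$ gives load $\rho$ and satisfies*
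$$\tfrac12\nu_*\le\nu_\rho\le\tfrac32\nu_*,\qquad Q_{\nu_\rho}=P_{\nu_*} .$$
*All these links have the same capacity and the same gap distribution at time scale $jt$. Their mean delays are finite and tend to infinity as $\rho\uparrow1$.*

*Proof.* Let $\mathcal K$ be the set of measures between $\frac12\nu_*$ and $\frac32\nu_*$ that give load $\rho$. It is convex and weakly compact. For $\rho$ near one it contains a multiple of $\nu_*$.

Being an exponential, $P_{\nu_*}$ is invertible in $\mathcal B$. For $\nu\in\mathcal K$ set
$$\zeta=\log\big(\delta_0-P_{\nu_*}^{-1}*(Q_\nu-P_\nu)\big),\qquad \Gamma\nu=\nu_*+\frac1{jt}\,\zeta|_{(0,\infty)} .$$
By Lemma 6, $\zeta$ is well defined for $\rho$ near one, and $\|\zeta\|\to0$ uniformly on $\mathcal K$. So $\Gamma\nu$ lies between $\frac12\nu_*$ and $\frac32\nu_*$ once $\rho$ exceeds some $\rho_0<1$.

The measure $P_{\nu_*}^{-1}*(Q_\nu-P_\nu)$ has mass zero and, by (3), first moment $jt(1-\rho)$. Its higher convolution powers have zero mass and zero first moment. Thus $\zeta$ has mass zero and first moment $-jt(1-\rho)$. It follows that $\Gamma\nu$ gives load $\rho$, so $\Gamma\nu\in\mathcal K$. It also follows that
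$$P_{\Gamma\nu}=P_{\nu_*}*\exp\zeta=P_{\nu_*}-Q_\nu+P_\nu . \tag{11}$$

The right side of (11) is weakly continuous in $\nu$ by Lemma 1. The map $\nu\mapsto P_\nu$ is continuous and injective on the compact set $\mathcal K$, so its inverse is continuous. Hence $\Gamma$ is continuous, and it has a fixed point $\nu_\rho$ by the Schauder–Tychonoff theorem. At this point (11) reads $Q_{\nu_\rho}=P_{\nu_*}$. The statement on the delays follows from (5). □

### 4.5. Time scales and bounded packets

Let $X^{jt}$ be the gap distribution at time scale $jt$. The procedure of [2] selects, among $t,2t,\dots,rt$, the scale with the least prediction error. Its cross traffic is a mixture of finitely many regimes.

**Corollary 2.** *Consider periodic probes with $0\le k<t$. For every $r\ge1$ and $V>0$ there are $2r$ stable compound Poisson regimes such that, when the regime is chosen uniformly,*
$$E\big(Y-\Phi(X^{jt})\big)^2\ge V\qquad\text{for every }j\le r\text{ and every function }\Phi .$$

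*Proof.* For each $j$, Theorem 2 provides two regimes with the same $X^{jt}$ and with mean delays at least $2\sqrt{rV}$ apart. These two contribute at least $V$ to the error at scale $jt$. □

**Remark.** Among measures $\nu$ with bounded support, periodic probes do identify $\nu$. By (2), $\log Ee^{sJ}=t\int e^{sx}\nu(dx)+O(s)$ as $s\to+\infty$. For two such measures with the same jitter law, the function $\int e^{sx}(\nu_1-\nu_2)(dx)$ is entire of exponential type, bounded on the left half-plane and $O(s)$ on the positive axis. It is affine by the Phragmén–Lindelöf principle, and it tends to zero at $-\infty$, so it vanishes. This identification is unstable, in contrast with Corollary 1.

**Corollary 3.** *For periodic probes there is a class $\mathcal C$ of the form (10) on which no $L^1$-uniformly continuous $\Phi$ satisfies $Y=\Phi(X)$. This remains true if one keeps only the links in $\mathcal C$ for which $\nu$ has a smooth density with compact support.*

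*Proof.* Take two links from Theorem 2, with $k>0$ and $j=1$, whose intervals (5) are disjoint. Approximate their measures $\nu$ by truncation and smoothing, within one class (10). By Lemma 1 the distance between the two regressors tends to zero. By (5) the mean delays stay apart. □

## 5. An example at light load

Theorem 2 uses heavy traffic and packet sizes with atoms at the multiples of $t-k$. For probes of zero size we now remove both features. Take $k=0$, $t=1$ and $j=1$, and write $c=1-\rho$. All constants in this section are independent of $\gamma$.

For a finite measure $\nu$ with tail $N$, let $U_\nu=\delta_0+\sum_{n\ge1}N^{*n}(x)\,dx$ and
$$\Theta(\nu)=\int_{[0,1)}\big[P(1-x+S\in\cdot\,,\ L>x)-P(A_1\in\cdot\,,\ L>x)\big]\,U_\nu(dx).$$
Put $Q(\nu,c)=P_\nu+c\,\Theta(\nu)$. By (a), (1) and (2), $Q_\nu=Q(\nu,c)$ when $\nu$ has load $1-c$. By (3), $\Theta(\nu)$ has first moment one for every stable $\nu$. We will treat $c$ as a free parameter.

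Expand $U_\nu$ and condition on the number of arrivals in $[0,1]$. This gives
$$\Theta(\nu)=e^{-\nu(0,\infty)}\sum_{n\ge0}(\Theta_n^+-\Theta_n^-)(\nu,\dots,\nu),$$
where $\Theta_n^+$ and $\Theta_n^-$ come from the two probabilities above. They are $n$-linear and send positive measures to positive measures of equal mass. On $[0,1)$ we have $U_m\le\delta_0+M\,dx$. Lemma 5 then gives
$$\sum_n\Theta_n^+(m,\dots,m)\le M(\delta_1+w\,dx),\qquad \sum_n\Theta_n^-(m,\dots,m)\le Mm_0 . \tag{12}$$
By positivity, every $\Theta^\pm_n$ has norm at most $M$.

Let $\mathcal B_+$ be the subspace of $\mathcal B$ with no atom at zero, and $\mathcal B_0$ the subspace of total mass zero. The series extends $\Theta$ to an analytic map from the open unit ball of $\mathcal B_+$ to $\mathcal B_0$. The first two derivatives of $\Theta$ and of $\nu\mapsto P_\nu$ are bounded on $\|\nu\|\le1/2$, uniformly in $\gamma$. Also $\Theta(0)=\delta_1-\delta_0$.

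Let $\xi\in\mathcal B_+$ have tail $n(x)=\xi(x,\infty)$. The terms of first order are
$$\Theta'(0)\xi=-n(0)(\delta_1-\delta_0)+\int_0^1n(x)(\delta_{1-x}-\delta_0)\,dx+\int\!\!\int_0^1\delta_{1+(y-u)^+}\,du\,\xi(dy)-\xi .$$
So the derivative $\Lambda_c:\mathcal B_+\to\mathcal B_0$ of $Q(\cdot,c)$ at zero is given by
$$(\Lambda_c\xi)(x,\infty)=(1-c)\,n(x)+c\begin{cases}\int_0^{1-x}n, & 0\le x<1,\\[2pt] \int_{x-1}^{x}n, & x\ge1 .\end{cases} \tag{13}$$
Put $\omega=c/(1-c)$ and $\tau=\tan(\omega/2)$. Let $c_*$ correspond to $\omega_*=2\pi-2\arctan\frac13$, where $\tau=-\frac13$.

**Lemma 7.** *For $c$ in a fixed neighborhood of $c_*$ and all small $\gamma$, the operator $\Lambda_c$ is invertible with uniformly bounded inverse. The measure $\xi_c=\Lambda_c^{-1}(\delta_1-\delta_0)$ satisfies*
$$\xi_c\{1\}=\frac{1+3\tau}{(1-c)(1+\tau)} . \tag{14}$$

*Proof.* The map $c\mapsto\Lambda_c$ is affine with bounded coefficients, so it is enough to invert at $c=c_*$. Let $g\in\mathcal B_0$ with $\|g\|\le1$. On $[0,1)$, the equation $\Lambda_c\xi=g$ is a Fredholm equation for $n$.

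When its right side is constant, $n'(x)=\omega n(1-x)$. Then $n''=-\omega^2n$, and substitution shows that
$$n(x)=\text{const}\cdot\big[\cos\omega(x-\tfrac12)+\sin\omega(x-\tfrac12)\big]. \tag{15}$$
When the right side is zero we also have $n(1-)=0$, which forces $n=0$ because $\tau\ne-1$. By the Fredholm alternative there is a unique bounded solution on $[0,1)$, and $|n|\le M$ there.

The second line of (13) is a Volterra equation that continues $n$ uniquely to $[1,\infty)$. Let $\xi=-dn$ on $(0,\infty)$, and let $\ell$ be Lebesgue measure on $(0,1)$. Differentiating (13) gives
$$(1-c)\,\xi*(\delta_0+\omega\ell)=g|_{(0,\infty)}+c\big(n(0)-n(x)-n(1-x)\big)\ell(dx)+c\Big(\int_0^1n\Big)\delta_1 .$$
The right side has norm at most $M$.

The transform $1+\omega(1-e^{-\alpha})/\alpha$ has no zero in $\operatorname{Re}\alpha\ge0$. Indeed, taking real parts in $\alpha+\omega(1-e^{-\alpha})=0$ forces $e^{-\alpha}=1$ and then $\alpha=0$, where the transform equals $1+\omega$. The transform tends to one at infinity in $\operatorname{Re}\alpha\ge-1$, so it has no zero in some half-plane $\operatorname{Re}\alpha\ge-2\gamma_0$ with $\gamma_0>0$.

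By (d), $\delta_0+\omega\ell$ has an inverse $\delta_0+r\,dx$ with $e^{2\gamma_0x}r$ integrable. The identity $r=-\omega1_{(0,1)}-\omega\,\ell*r$ gives $|r|\le Me^{-2\gamma_0x}\le Mw$ for $\gamma\le\gamma_0$. Hence $\|\xi\|\le M$. Letting $x\to\infty$ in (13) gives $n(\infty)=0$, so $n$ is the tail of $\xi$. This proves invertibility.

For $g=\delta_1-\delta_0$ the tail of $g$ is $1_{\{x<1\}}$, so (15) holds. Evaluating (13) at $1-$, $0$ and $1$ gives $n(1-)=1/(1-c)$ and $n(1)=n(0)-n(1-)$. By (15), $n(0)=n(1-)(1-\tau)/(1+\tau)$. Then $\xi_c\{1\}=2n(1-)-n(0)$ equals (14). □

**Theorem 3.** *Consider periodic probes with $k=0$ and $t=1$, and let $\rho_*=1/(1+\omega_*)\approx0.151$. For every $\epsilon>0$ and $V>0$ there are two compound Poisson cross traffics with the same gap distribution such that:*

1. *their packet sizes have densities with exponentially decaying tails;*
2. *their loads are different and lie within $\epsilon$ of $\rho_*$;*
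3. *their mean delays differ by more than $V$.*

*Proof.* Fix a small interval $[c_1,c_2]$ around $c_*$, of length less than $\epsilon/2$, on which Lemma 7 applies. The expression (14) has opposite signs at its two ends. Put
$$\eta=\Big(\int_0^\infty xw(x)\,dx\Big)^{-1},\qquad \nu_c=(1-c)\,\eta\,w(x)\,dx .$$
Then $\nu_c$ has load $1-c$, and $\eta\sim1/\log(1/\gamma)$ as $\gamma\to0$. We solve
$$Q(\nu_c+\xi,\ c-\eta^2)=Q(\nu_c,c), \tag{16}$$
which is equivalent to
$$\xi=\Lambda_c^{-1}\Big[\eta^2\Theta(\nu_c+\xi)-\big(Q(\nu_c+\xi,c)-Q(\nu_c,c)-\Lambda_c\xi\big)\Big].$$
On the ball $\|\xi\|\le\eta$, the right side has Lipschitz constant $O(\eta)$. Its value at zero is $\eta^2\xi_c+O(\eta^3)$. For small $\gamma$ it therefore has a fixed point $\xi=\eta^2\xi_c+O(\eta^3)$, continuous in $c$. By (14) and the intermediate value theorem, $\xi\{1\}=0$ for some $c\in(c_1,c_2)$. Fix this $c$, and let $\nu'=\nu_c+\xi$.

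We claim that $\xi$ has no atoms. Otherwise let $i\ge2$ be its first one. The atom of $P_{\nu'}$ at $i$ is $e^{-\nu'(0,\infty)}\xi\{i\}$. By (12), the terms $\Theta_n^+$ have no atom at $i$. In the terms $\Theta_n^-$, only configurations with exactly one arrival contribute to an atom at $i$. The total variation of $U_{\nu'}$ on $[0,1)$ is $1+O(\eta)$. So the left side of (16) has an atom at $i$ of modulus at least
$$e^{-\nu'(0,\infty)}\,|\xi\{i\}|\,\big(1-c-O(\eta)\big)>0 .$$
The right side has no atom there, which is a contradiction.

Hence $|\xi|\le M\eta^2w\,dx$. For small $\gamma$, $\nu'$ is positive and has a density. Its load is $\rho'=1-c+O(\eta)<1$. Taking first moments in (16) gives $\rho'+(c-\eta^2)=1$. Thus $\rho'=1-c+\eta^2$, and (16) says that $Q_{\nu'}=Q_{\nu_c}$.

Finally let $s$ and $s'$ be the second moments of $\nu_c$ and $\nu'$. Since $0\le I\le1$, for any stable $\nu$ the difference $E(A_1+I)^2-\int x^2\nu(dx)$ lies in $[0,4]$. So $|s-s'|\le4$. By (5), the mean delays differ by
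$$\frac{s'}{2(c-\eta^2)}-\frac{s}{2c}\ \ge\ \frac{\eta^2s}{2}-\frac{2}{c-\eta^2}.$$
As $\eta^2s=(1-c)\eta^3\int x^2w$ is of order $\gamma^{-1}\log^{-3}(1/\gamma)$, this tends to infinity as $\gamma\to0$. □

**Remark.** In this example the ratio of the two mean delays tends to one. In Theorem 2 the ratio is unbounded.

## 6. Conclusions

On a stable FIFO link with infinite buffer and compound Poisson cross traffic, the spacing of the probes decides whether the jitter distribution determines the delay. With periodic probes, and packet sizes that may be unbounded, the regression on that distribution can have an arbitrarily large irreducible error. With Poisson probes of positive size, the same one-dimensional summary determines the link. Within this model, the methodology of [2] can therefore be made identifiable by drawing the spacings from an exponential law and subtracting them from the output gaps.

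Our results concern the limit of long bursts and give no rates. We have not treated finite buffers, several hops or Markov ON–OFF traffic. We also do not know whether the gap distributions at two periodic time scales, used together, determine the link.
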